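\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\mathbb{E}_p}
\newcommand{\Ex}{\mathbb{E}_\xi}
\newcommand{\Pp}{\mathbb{P}_p}
\newcommand{\Px}{\mathbb{P}_\xi}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\GJ}{\mathrm{GJ}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\yb}{\overline{y}}
\newcommand{\Zb}{\overline{Z}}
\newcommand{\Hb}{\overline{H}}
\newcommand{\Db}{\overline{D}}
\newcommand{\yma}{\widetilde{y}_{MA}}

\title{The Godambe--Joshi bound holds for most finite populations\\
under independent errors and weakly dependent sampling}
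\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the Godambe--Joshi bound, which limits the design variance of an unbiased estimator of the mean on average over a superpopulation model, also limits it on most individual populations. The model has independent errors with variances bounded below and bounded fourth moments. Consider a negatively associated design whose inclusion probabilities have a common order and stay away from one. The populations of size $N$ on which a given design-unbiased estimator beats the bound by a fixed factor then have model probability $O(N^{-1/2})$. The estimator is arbitrary and may use knowledge of the model. Allowing a design bias $\eta/\sqrt N$, with $\eta\le1$, raises the order to $\eta+N^{-1/2}$, and this order is attained under Poisson sampling. For general designs with inclusion probabilities bounded away from zero and sampling fraction bounded away from one, the probability tends to zero for all unbiased estimators and all factors if and only if the mean squared covariance of the sample membership indicators tends to zero. In that case the bound extends to convex Lipschitz losses, for unbiased estimators with variance $O(1/N)$. As an application, under regularity conditions on the design, the auxiliary variable and the bandwidth, the local linear model-assisted estimators with gamma, Gaussian and Epanechnikov kernels all attain the bound asymptotically on most populations.
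\end{abstract}

\section{Introduction}\label{sec:intro}

Design-based survey theory judges an estimator by its variance over repeated samples from one fixed population. By this standard there is in general no best unbiased estimator of the mean (Godambe, 1955; Godambe and Joshi, 1965). Indeed, the estimator of Horvitz and Thompson (1952) can be recentred so as to have zero variance on any prescribed population (Basu, 1971). The model-assisted approach therefore uses a weaker standard. It regards the population as a draw from a model with independent errors, and averages the design variance over that model. For every design-unbiased estimator, this average is at least the Godambe--Joshi (GJ) bound.

Attaining the GJ bound has become the usual meaning of efficiency in this field. It is attained exactly by the difference estimator built on the true regression function (Godambe and Joshi, 1965; Cassel et al., 1976). It is attained asymptotically by estimators based on linear regression (Robinson and S\"arndal, 1983), local polynomials (Breidt and Opsomer, 2000), splines (Goga, 2005) and cross-fitted learners (An et al., 2026). Som\'e and Dimzour\'e (2026) state the same property for local linear regression with associated kernels. They then compare kernels as a survey statistician would, by design mean squared error and mean absolute error on a population that is generated once.

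The GJ inequality does not speak to such a comparison. A lower bound on an average leaves room for an estimator that is far below the bound on half of all populations, or on nearly all of them, and has a huge variance on the rest. Nor can the inequality be applied conditionally on the favourable populations, because conditioning destroys the independence of the errors. The earlier results known to us do not exclude this. Uniform minimum variance results restrict the competitors, for example to estimators that ignore labels (S\"arndal, 1976). Dey and Chaudhuri (2023) make almost sure comparisons under a model, but within a specified list of estimators. Aronow and Lopatto (2026) cover all unbiased estimators, but their conclusions concern the worst population and admissibility. What is missing is a counterpart of the theorem of Le Cam (1953) that superefficiency in a regular parametric model is confined to a null set. Here the parameter is the whole population, its dimension exceeds the sample size, and the design likelihood is flat.

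The objective of this paper is to prove such a counterpart. We assume throughout that the errors are independent, with variances bounded below and bounded fourth moments. Theorem~\ref{thm:main} concerns designs that satisfy an exponential inequality and whose inclusion probabilities are comparable and bounded away from one. It shows that any unbiased estimator beats the GJ bound by a fixed factor with model probability at most $C/\sqrt N$, whatever the sample size. Only the bias on the population in question matters, and a small bias is allowed. Theorem~\ref{thm:sharp} shows that the order is exact under Poisson sampling, and also for small gains under all these designs when the sampling fraction is bounded below. Theorem~\ref{thm:iff} characterizes the designs for which the probability tends to zero, among those with inclusion probabilities bounded away from zero and sampling fraction bounded away from one. For these designs, Theorem~\ref{thm:convex} treats convex Lipschitz losses when the variance is $O(1/N)$. Finally, Theorem~\ref{thm:kernel} gives conditions under which the estimator of Som\'e and Dimzour\'e attains these bounds.

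The proofs adapt an idea from Malliavin calculus, where integration by parts shows that the derivative of a random variable vanishes on its zero set (Nualart, 2006, Section~1.3). Here the random variable is the design bias, viewed as a function of the population. The role of its derivative is played by a design covariance. No smoothness of the estimator is needed, since averaging over samples supplies enough regularity.

The paper is organized as follows. Section~\ref{sec:main} presents the lower bounds. Section~\ref{sec:kernel} applies them to associated kernels. Section~\ref{sec:conclusion} lists the remaining questions, and the Appendix contains the longer proofs and the lemmas.

\section{The Godambe--Joshi bound on individual populations}\label{sec:main}

Consider a population $U=\{1,\dots,N\}$ with values $y=(y_i)_{i\in U}$ and mean $\yb=N^{-1}\sum_i y_i$. A sample $s$ is drawn from a design $p$, independently of $y$. Let $\one_i$ indicate that $i\in s$, and put
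\[
\pi_i=\Ep\one_i,\quad \pi_{ij}=\Ep\one_i\one_j,\quad n=\sum_i\pi_i,\quad f=\frac nN,\quad
\zeta_i=\frac{\one_i}{\pi_i}-1,\quad v_i=\frac{1-\pi_i}{\pi_i}.
\]
The superpopulation model is
\[
\xi:\quad y_i=m(x_i)+\epsilon_i,\qquad \Ex\epsilon_i=0,\quad \Ex\epsilon_i^2=\sigma_i^2,
\]
with fixed auxiliary values $x_i$. The subscript $p$ refers to the design with $y$ held fixed, and $\E$ is the joint expectation. We write $\|F\|_r=(\Ep|F|^r)^{1/r}$, which is a function of $y$.

An \emph{estimator}, or \emph{statistic}, is any real measurable function $T$ of $s$ and $(y_i)_{i\in s}$. It may depend on the labels, on all the $x_i$, on the design and on the model. Its bias is $\Bias_p(T)=\Ep T-\yb$. The difference estimator and the GJ bound are
\[
T^\circ=\frac1N\sum_{i\in U}m(x_i)+\frac1N\sum_{i\in s}\frac{y_i-m(x_i)}{\pi_i},
\qquad
\GJ=\frac1{N^2}\sum_{i\in U}v_i\sigma_i^2 .
\]
The classical inequality says that $\Ex\Var_p(T)\ge\GJ=\Ex\Var_p(T^\circ)$ if $T$ has zero bias on every population.

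\subsection{Method}

We measure the set of populations on which an estimator is nearly unbiased and yet better than the bound allows.

\begin{definition}
For $0<\delta<1$ and $\eta\ge0$, the \emph{superefficiency set} $\mathcal S(T;\delta,\eta)$ consists of the populations $y$ for which
\[
|\Bias_p(T)|\le\frac{\eta}{\sqrt N}
\quad\text{and}\quad
\Var_p(T)\le(1-\delta)\{\GJ+\Var_p(T-T^\circ)\}.
\]
\end{definition}

The term $\Var_p(T-T^\circ)$ only enlarges the set. We include it because the results then also show that an estimator close to the bound must be close to $T^\circ$. We impose the following conditions, for a constant $c\in(0,1)$.

\begin{itemize}
\item[(A1)] The errors are independent, with $\sigma_i^2\ge c$ and $\Ex\epsilon_i^4\le1/c$.
\item[(A2)] $n\ge1$, and $cf\le\pi_i\le\min(f/c,\,1-c)$ for all $i$.
\item[(A3)] For all $u\in[-1,1]^N$, \ $\Ep\exp\{\sum_iu_i(\one_i-\pi_i)\}\le\exp(c^{-1}\sum_i\pi_iu_i^2)$.
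\end{itemize}

\begin{remark}
Every negatively associated design satisfies (A3) with $c=1/4$. If the $u_i$ have one sign, the left side is at most $\exp\{\sum_i\pi_i(e^{u_i}-1-u_i)\}$. For mixed signs, separate the two groups by the Cauchy--Schwarz inequality and use $e^x-1-x\le2x^2$ for $|x|\le2$. This class contains Poisson sampling, simple random sampling without replacement (SRSWOR), conditional Poisson sampling, Sampford sampling and their stratified versions (Joag-Dev and Proschan, 1983; Br\"and\'en and Jonasson, 2012). The same computation gives (A3), with a smaller $c$, when such a design selects clusters of bounded size. The sampling fraction may be arbitrarily small.
\end{remark}

\begin{theorem}\label{thm:main}
Under \textnormal{(A1)--(A3)}, for each $\delta\in(0,1)$ there is a constant $C$, depending only on $c$ and $\delta$, such that for every estimator $T$ and every $\eta\ge0$,
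\[
\Px\{\mathcal S(T;\delta,\eta)\}\le C\Big(\eta+\frac1{\sqrt N}\Big).
\]
In particular, every design-unbiased estimator satisfies
\[
\Px\{\Var_p(T)\le(1-\delta)\GJ\}\le\frac C{\sqrt N}.
\]
\end{theorem}

The proof is given in the Appendix.

\begin{example}
Three special cases illustrate the theorem.
\begin{enumerate}
\item \emph{Binary populations.} Take SRSWOR with $1\le n\le N/2$, and let $\xi$ be uniform on $\{0,1\}^N$. Then $T^\circ$ is the sample mean, and its variance never exceeds $\GJ\cdot N/(N-1)$. So an unbiased estimator can improve on the sample mean by the factor $1-\delta$ on at most $C2^N/\sqrt N$ of the $2^N$ binary populations. This statement involves no model.
\item \emph{Choice with hindsight.} Fix a list of $o(\sqrt N)$ unbiased estimators. With probability tending to one, none of them has variance below $(1-\delta)\GJ$ on the realized population.
\item \emph{Constant estimators.} These have zero variance, so the theorem gives $\sup_t\Px(|\sum_i\epsilon_i-t|\le\eta\sqrt N)\le C(\eta+N^{-1/2})$. This is the familiar Littlewood--Offord type of bound (Erd\H os, 1945). The constant $N^{-1}\sum_im(x_i)$ has bias of order $N^{-1/2}$, so the scale of the bias condition cannot be enlarged.
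\end{enumerate}
\end{example}

The next result shows that superefficiency sets of this size do occur, even when the errors are continuous.

\begin{theorem}\label{thm:sharp}
Assume \textnormal{(A1)--(A3)} and let $0<\delta<\delta'\le1$. Suppose that some $U_0\subset U$ satisfies
\[
\Pp(U_0\subset s)>0,\qquad \sum_{i\in U_0}v_i\sigma_i^2\ge\delta'\sum_{i\in U}v_i\sigma_i^2 .
\]
There are $c_1>0$ and $N_1$, depending only on $c,\delta,\delta'$, with the following property. For $N\ge N_1$ and $\eta\in[0,1]$, some estimator $T$ has $|\Bias_p(T)|\le\eta/\sqrt N$ on every population, and
\[
\Px\{\Var_p(T)\le(1-\delta)\GJ\}\ge c_1\Big(\eta+\frac1{\sqrt N}\Big).
\]
\end{theorem}

Under Poisson sampling one may take $U_0=U$ and $\delta'=1$. Under any design, some sample of positive probability has at least $n$ units. Taking it as $U_0$ allows $\delta'=c^5f$.

\begin{proof}
Fix $a\in(0,1]$, and put $r_i=a\lfloor\epsilon_i/a\rfloor$ and $R=\sum_{i\in U_0}r_i$. By Chebyshev's inequality, $R$ lies with probability at least $1/2$ in a fixed set of at most $C\sqrt N/a$ consecutive points of $a\mathbb Z$. Cover this set by blocks of $1+\lfloor\eta\sqrt N/a\rfloor$ consecutive points, and let $t_0$ be the first point of the most probable block. The event $A=\{|R-t_0|\le\eta\sqrt N\}$ then has probability at least $c_a(\eta+N^{-1/2})$, where $c_a>0$ depends only on $c$ and $a$. Define
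\begin{equation}\label{eq:sharp}
T=T^\circ+\frac1N\Big\{t_0-\sum_{i\in U_0\cap s}\frac{r_i}{\pi_i}
+(R-t_0)\,\one_{A^c}\,\frac{\one\{U_0\subset s\}}{\Pp(U_0\subset s)}\Big\}.
\end{equation}
This is an estimator, since $R$ is observed when $U_0\subset s$. Its bias is $N^{-1}(t_0-R)\one_A$, which is at most $\eta/\sqrt N$ in absolute value. On $A$,
\[
\sqrt n\,(T-\Ep T)=\frac{\sqrt n}N\sum_{i\notin U_0}\zeta_i\epsilon_i+\frac{\sqrt n}N\sum_{i\in U_0}\zeta_i(\epsilon_i-r_i).
\]
By Lemma~\ref{lem:quad}, the second term has $\|\cdot\|_2$ norm at most $Ca$. By the same lemma, the first has squared norm at most $(1-\delta')n\GJ+a$ outside an event of probability $C/(a^2N)$, and $n\GJ$ lies between positive constants. Choose $a$ small and then $N_1$ large.
\end{proof}

\subsection{Assumptions}

We now let $N\to\infty$ and replace (A2)--(A3) by conditions on the inclusion probabilities of the first two orders. The model and the design may change with $N$, but $c$ is fixed.

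\begin{itemize}
\item[(B1)] $\pi_i\ge c$ for all $i$, and $f\le1-c$.
\item[(B2)] $\rho_N:=N^{-2}\sum_{i,j\in U}(\pi_{ij}-\pi_i\pi_j)^2\to0$.
\end{itemize}

\begin{remark}
The design assumptions of Breidt and Opsomer (2000) and of Som\'e and Dimzour\'e (2026) imply (B1) for large $N$, with $\rho_N=O(1/N)$. Assumption (B2) is much weaker. For SRSWOR of clusters under (B1), it holds exactly when the largest cluster has $o(N)$ units. It fails for systematic sampling from a fixed list with a fixed step.
\end{remark}

The following notation is used in all remaining proofs. Put
\[
\alpha=\frac{\sqrt n}N=\sqrt{\frac fN},\qquad g=n\GJ,\qquad
\Gamma_{ij}=\Ep\zeta_i\zeta_j,\qquad
L^\circ=\sqrt n\,(T^\circ-\yb)=\alpha\sum_i\zeta_i\epsilon_i .
\]
Write $[x]_B=\max\{-B,\min(x,B)\}$. For a fixed level $B\ge1/c$, let
\[
e_i=\frac{[\epsilon_i]_B-\Ex[\epsilon_i]_B}{2B}\,\one\{\pi_i\le1-1/B\},
\]
\[
L=\alpha\sum_i\zeta_ie_i,\qquad H=\alpha\sum_{i\in s}\frac{e_i}{\pi_i},\qquad S=\alpha\sum_iv_ie_i .
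\]
Thus $e_i$ is a centred function of $y_i$ with $|e_i|\le1$, $H$ is a statistic, and $L=H-\Ep H$. Under (A1) and either (A2) or (B1),
\begin{equation}\label{eq:trunc}
\E(L^\circ-2BL)^2=\alpha^2\sum_iv_i\,\Ex(\epsilon_i-2Be_i)^2\le C/B,
\end{equation}
with $C$ depending only on $c$. Indeed, the last expectation is at most $1/(cB^2)$ when $\pi_i\le1-1/B$. The other units occur only under (B1), and have $v_i\le1/(cB)$.

Under (B1), given $s$, each of $L$, $H$ and $S$ is a sum of $N$ independent centred terms bounded by $C/\sqrt N$. By Hoeffding's inequality,
\begin{equation}\label{eq:subg}
\{\E(|L|+|H|+|S|)^r\}^{1/r}\le C\sqrt r,\qquad r\ge1 .
\end{equation}

\subsection{Asymptotic properties}

We first identify the designs for which the GJ bound holds on most populations.

\begin{theorem}\label{thm:iff}
Under \textnormal{(A1)} and \textnormal{(B1)}, the following statements are equivalent.
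\begin{itemize}
\item[\textnormal{(i)}] Assumption \textnormal{(B2)} holds.
\item[\textnormal{(ii)}] $\Px\{\mathcal S(T_N;\delta,\eta_N)\}\to0$ for all estimators $T_N$, all $\delta\in(0,1)$ and all $\eta_N\to0$.
\item[\textnormal{(iii)}] $\Px\{\Var_p(T_N)\le(1-\delta)\GJ\}\to0$ for all design-unbiased $T_N$ and all $\delta\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) implies (ii) by Lemma~\ref{lem:reduce} and Lemma~\ref{lem:local} with $q=2$. Clearly (ii) implies (iii).

Assume (iii) and apply it to $T^\circ$. The nonnegative variable $V=\|L^\circ\|_2^2$ has mean $g$, which is bounded, and (iii) gives $\Ex(g-V)_+\to0$. Hence $\Ex|V-g|\to0$. By Lemma~\ref{lem:quad}, $V$ has bounded variance, so also $\Ex|V-g|^{4/3}\to0$. The variable
\[
Q=\alpha^2\sum_{i\ne j}\Gamma_{ij}e_ie_j=\|L\|_2^2-\alpha^2\sum_iv_ie_i^2
\]
has bounded fourth moment by \eqref{eq:subg}. H\"older's inequality therefore gives
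\[
2\alpha^4\sum_{i\ne j}\Gamma_{ij}^2\,\Ex(\epsilon_ie_i)\,\Ex(\epsilon_je_j)=\Ex\{(V-g)Q\}\to0 .
\]
Take $B\ge2/c$. Then $\Ex(\epsilon_ie_i)\ge c/(4B)$ if $\pi_i\le1-1/B$, and $e_i=0$ otherwise. So the pairs of distinct units with $\pi_i,\pi_j\le1-1/B$ contribute $o(1)$ to $\rho_N$. The diagonal contributes at most $1/N$. The remaining pairs contribute at most $B^{-2}$, because $|\pi_{ij}-\pi_i\pi_j|\le1-\max(\pi_i,\pi_j)$. Since $B$ is arbitrary, (i) follows.
\end{proof}

The optimality is not special to squared error. The next theorem plays the part of the Lehmann--Scheff\'e theorem. Let $\mathcal N$ be a standard normal variable.

\begin{theorem}\label{thm:convex}
Assume \textnormal{(A1)}, \textnormal{(B1)} and \textnormal{(B2)}, and let $\ell$ be convex and Lipschitz. Let $T_N$ be estimators and $A_N$ measurable sets of populations. Suppose that, in $\xi$-probability, $\one_{A_N}\sqrt N\,\Bias_p(T_N)$ tends to zero and $\one_{A_N}N\Var_p(T_N)$ is bounded. Then, for every $\delta>0$,
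\[
\Px\Big\{y\in A_N,\ \ \Ep\,\ell\Big(\frac{T_N-\yb}{\sqrt{\GJ}}\Big)\le\E\,\ell(\mathcal N)-\delta\Big\}\to0 .
\]
Moreover, $\Ep\,\ell\{(T^\circ-\yb)/\sqrt{\GJ}\}\to\E\,\ell(\mathcal N)$ in $\xi$-probability.
\end{theorem}

For $\ell(x)=|x|$, the bound on the design mean absolute error is $(2\GJ/\pi)^{1/2}$.

\begin{proof}
Passing to subsequences, we may assume that $g\to g_0>0$. Put $Z=\sqrt n\,(T_N-T^\circ)$. Limits of random variables are in $\xi$-probability.

We first show by induction that $\one_{A_N}\Ep(ZH^k)\to0$ for all $k\ge0$. The case $k=0$ is assumed. The statistic $ZH^k$ satisfies $\|ZH^k\|_{3/2}\le\|Z\|_2\|H^k\|_6$, which is bounded in probability on $A_N$ by \eqref{eq:subg}. If the claim holds for $k$, Lemma~\ref{lem:local} with $q=3/2$ gives $\one_{A_N}\Ep(ZH^kL)\to0$. Since $H=L+\Ep H$ and $\Ep H$ is bounded in probability, the claim holds for $k+1$. Consequently
\begin{equation}\label{eq:orth}
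\one_{A_N}\Ep\{Z\Psi(L)\}\to0
\end{equation}
for every polynomial $\Psi$.

By the Cauchy--Schwarz inequality, \eqref{eq:orth} is preserved when $\Psi(L)$ is approximated in joint mean square, uniformly in $N$. By \eqref{eq:subg}, the Taylor series of $e^{\mathrm i\tau L}$ converges in this sense, so \eqref{eq:orth} holds for trigonometric polynomials. A bounded continuous $\Psi$ can be approximated uniformly on any compact interval by trigonometric polynomials bounded by $1+\sup|\Psi|$, so \eqref{eq:orth} holds for it too. Letting $B\to\infty$ in \eqref{eq:trunc}, we obtain $\one_{A_N}\Ep\{Z\Psi(L^\circ)\}\to0$ for every bounded Lipschitz $\Psi$.

By mollification, $\ell$ is a uniform limit of convex functions with bounded Lipschitz derivative. For these, $\ell(L^\circ+Z)\ge\ell(L^\circ)+Z\ell'(L^\circ)$. Hence, for every convex Lipschitz $\ell$,
\[
\one_{A_N}\{\Ep\ell(L^\circ)-\Ep\ell(L^\circ+Z)\}_+\to0 .
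\]

It remains to show that $\Ep\ell(L^\circ)\to\E\ell(\sqrt{g_0}\,\mathcal N)$. This is an instance of the normality of typical projections (Sudakov, 1978; Diaconis and Freedman, 1984), and we give the usual argument. Let $\zeta_i'$ come from an independent second sample. Under the design, the sums $\alpha^2\sum_i\sigma_i^2\zeta_i^2$ and $\alpha^2\sum_i\sigma_i^2\zeta_i\zeta_i'$ have means $g$ and $0$. Their variances are $O(\rho_N^{1/2})$ and $O(\rho_N)$, the first because $\zeta_i^2$ is affine in $\one_i$. Lyapunov's theorem, applied given both samples, yields
\[
\Ex\Ep e^{\mathrm i\tau L^\circ}\to e^{-\tau^2g_0/2},\qquad
\Ex|\Ep e^{\mathrm i\tau L^\circ}|^2\to e^{-\tau^2g_0}.
\]
Thus $\Ep e^{\mathrm i\tau L^\circ}\to e^{-\tau^2g_0/2}$. The convergence extends to bounded continuous functions as above, and to Lipschitz functions because $\E(L^\circ)^2$ is bounded. Rescaling $\ell$ completes the proof.
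\end{proof}

Results in this field are often stated with $\xi$-probability one along nested populations. The GJ bound holds in that sense only after some population sizes are removed.

\begin{corollary}\label{cor:as}
Let the population of size $N$ consist of the first $N$ terms of one sequence $y_1,y_2,\dots$, and assume \textnormal{(A1)--(A3)} for all large $N$. Fix $\delta\in(0,1)$. For any design-unbiased estimators $T_N$, the set
\[
\{N:\Var_p(T_N)\le(1-\delta)\GJ\}
\]
has density zero with $\xi$-probability one. Under Poisson sampling with identically distributed errors, there are design-unbiased $T_N$ for which this set is infinite with $\xi$-probability one.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, the sum of $1/N$ over the set has finite expectation. Kronecker's lemma gives the first claim. For the second, use \eqref{eq:sharp} with $U_0=U$, $\eta=0$, and $t_0$ a point of $a\mathbb Z$ nearest to $\Ex R$. A real random walk with mean zero visits every neighbourhood of zero infinitely often (Chung and Fuchs, 1951). So $|R-\Ex R|<a/2$ for infinitely many $N$. For these $N$ we have $R=t_0$, and hence $n\Var_p(T_N)\le Ca^2$. Take $a$ small.
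\end{proof}

\section{Illustration with associated kernels}\label{sec:kernel}

In this section, we show that the bounds are attained without knowledge of $m$. Let $K_{x,h}$ be an associated kernel with target $x$ and bandwidth $h$, and fix $\lambda>0$. Let $\widehat m_j$ be the value of $\beta_0$ at the minimum of
\[
\sum_{k\in s}\frac{K_{x_j,h}(x_k)}{\pi_k}\{y_k-\beta_0-\beta_1(x_k-x_j)\}^2+\frac{\lambda}{N^2}(\beta_0^2+\beta_1^2).
\]
The estimator of Som\'e and Dimzour\'e (2026) is
\[
\yma=\frac1N\sum_{j\in U}\widehat m_j+\frac1N\sum_{j\in s}\frac{y_j-\widehat m_j}{\pi_j}.
\]
For symmetric kernels with compact support, its equivalence with a difference estimator is due to Breidt and Opsomer (2000). The proof of Lemma~2 of Som\'e and Dimzour\'e bounds the kernel by a multiple of the indicator of $[x-h,x+h]$, which excludes the gamma and Gaussian kernels. We therefore prove the equivalence directly, under the following conditions.

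\begin{itemize}
\item[(C1)] $m$ is a fixed Lipschitz function on $[0,1]$, and $x_i\in[0,1]$. Every subinterval of length $l\ge N^{-1/2}$ contains between $cNl$ and $Nl/c$ of the $x_i$.
\item[(C2)] The bandwidth is nonrandom and $Nh^2\to\infty$. For each $x\in[0,1]$ there are a scale $h_x\ge h$, with $\sup_xh_x\to0$, and an interval $J_x\subset[0,1]$ of length at least $ch_x$, such that
\[
c\,\one_{J_x}(t)\le h_xK_{x,h}(t)\le c^{-1}e^{-c|t-x|/h_x},\qquad t\in[0,1].
\]
\end{itemize}

\begin{example}
Let $h\to0$ and $Nh^2\to\infty$. The Gaussian and Epanechnikov kernels satisfy (C2) with $h_x=h$. The gamma kernel $K_{x,h}(t)\propto t^{x/h}e^{-t/h}$, $t\ge0$ (Chen, 2002), satisfies it with $h_x=\{h(x+h)\}^{1/2}$. To see this, put $a=x/h$ and $t=x+uh_x>0$. Then
\[
-\log\frac{K_{x,h}(t)}{K_{x,h}(x)}=\int_0^{u\sqrt{a+1}}\frac{z}{a+z}\,dz\ge\frac{u^2}{2(1+|u|)} .
\]
The integral is at most $2$ for $0\le u\le1$, and also for $-1\le u\le0$ when $a\ge8$. Since the kernel integrates to one, $h_xK_{x,h}(x)$ lies between positive constants. Take $J_x=[x,x+h_x]$ if $x\le1/2$, and $J_x=[x-h_x,x]$ otherwise.
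\end{example}

\begin{theorem}\label{thm:kernel}
Under \textnormal{(A1)--(A3)}, \textnormal{(B1)}, \textnormal{(C1)} and \textnormal{(C2)}, we have $n\,\E(\yma-T^\circ)^2\to0$. In $\xi$-probability,
\[
\sqrt N\,\Bias_p(\yma)\to0,\qquad
\frac{\MSE_p(\yma)}{\GJ}\to1,\qquad
\frac{\Ep|\yma-\yb|}{(2\GJ/\pi)^{1/2}}\to1 .
\]
For all estimators $T_N$, all $\eta_N\to0$ and all $\delta\in(0,1)$,
\[
\Px\Big\{|\Bias_p(T_N)|\le\frac{\eta_N}{\sqrt N},\ \ \MSE_p(T_N)\le(1-\delta)\,\MSE_p(\yma)\Big\}\to0 .
\]
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:kernel}. By Lemma~\ref{lem:quad}, (B2) holds and $\Var_p(T^\circ)/\GJ\to1$ in probability. Together with the last part of Theorem~\ref{thm:convex}, this gives the three limits. The final claim then follows from Theorem~\ref{thm:main}.
\end{proof}

The competitor $T_N$ may use any kernel, a cross-validated bandwidth or a different learning method. If it gains a fixed factor over $\yma$ on a non-vanishing fraction of populations, then its design bias on those populations is not negligible relative to the standard error $\sqrt{\GJ}$.

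\section{Conclusion}\label{sec:conclusion}

With independent errors and under the stated design conditions, the GJ bound is a bound on the design variance of most populations. Although no unbiased estimator is uniformly best, each unbiased competitor improves on the difference estimator by a fixed factor only with vanishing probability. Under (A1)--(A3) that probability is $O(N^{-1/2})$, and the order cannot be reduced in general.

Several questions remain. First, we have not optimized the dependence of the constant in Theorem~\ref{thm:main} on $\delta$. Second, for fixed-size designs Theorem~\ref{thm:sharp} covers only gains up to the order of the sampling fraction, and larger gains may be much rarer than $N^{-1/2}$. Third, Theorem~\ref{thm:iff} gives no rate, and we do not know the best rate in terms of $\rho_N$. Finally, the lower bounds cover data-driven bandwidths, but attainment is proved here only for nonrandom ones.

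\section{Appendix}\label{sec:appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\eta\le1$ and that $N$ exceeds a constant depending on $c$ and $\delta$. By Lemmas~\ref{lem:quad} and~\ref{lem:reduce} below, it suffices to prove the following. For fixed $B$, $\Lambda\ge1$ and $\kappa>0$, and for any statistic $Z$, the event
\[
A=\{\|Z\|_2\le\Lambda,\ \ |\Ep Z|\le\eta\sqrt f,\ \ \Ep(ZL)\ge\kappa\}
\]
has probability at most $C(\eta+N^{-1/2})$. In this proof, constants depend only on $c$, $\Lambda$ and $\kappa$. There are five steps, and the population is held fixed until the last one.

\medskip\noindent\textbf{Step 1: The effect of excluding one unit.}
For a function $F$ of $(s,y)$, put $\Ep^iF=\Ep(F\mid\one_i=0)$ and $d_iF=\Ep F-\Ep^iF$. If $F$ is a statistic, then $\Ep^iF$ does not depend on $y_i$. Since
\begin{equation}\label{eq:exclude}
\frac{1-\one_i}{1-\pi_i}=1-\frac{\zeta_i}{v_i},
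\end{equation}
we have $d_iF=\Ep(F\zeta_i)/v_i$. Put $\omega_i=\alpha v_i$. For $t\in[-1,1]^N$, put $L_t=\alpha\sum_it_i\zeta_i$ and $|t|^2=N^{-1}\sum_it_i^2$. Then, using (A2) for the inequalities,
\begin{equation}\label{eq:dual}
\sum_i\omega_it_i\,d_iF=\Ep(FL_t),\qquad
\frac{c^2}{N\alpha}\le\omega_i\le\frac1{cN\alpha}.
\end{equation}
Assumption (A3) with $u_i=\theta\alpha t_i/\pi_i$ gives
\begin{equation}\label{eq:mgf}
\log\Ep e^{\theta L_t}\le\theta^2|t|^2/c^2,\qquad|\theta|\le c\sqrt n .
\end{equation}
Taking $\theta=\pm c$ shows that $\|L_t\|_r\le C_r$ for every $r<\infty$. This applies in particular to $L$. Letting $\theta\to0$ shows that $\|L_t\|_2\le C|t|$, and so $\|L_t\|_3\le\|L_t\|_2^{1/3}\|L_t\|_4^{2/3}\le C|t|^{1/3}$.

The choice $t_i=\operatorname{sign}(d_iF)$ in \eqref{eq:dual} gives
\begin{equation}\label{eq:l1}
\sum_i\omega_i|d_iF|\le C\|F\|_{5/4}.
\end{equation}
Next, for $x>0$ let $\nu(x)$ be the fraction of units with $|d_iF|>\alpha x$. Take $t_i=\operatorname{sign}(d_iF)$ on these units and $t_i=0$ elsewhere. Then $c^2x\,\nu(x)\le C\|F\|_{3/2}\,\nu(x)^{1/6}$, so $\nu(x)\le\min\{1,(C\|F\|_{3/2}/x)^{6/5}\}$. Integrating against $x^{1/6}dx$, we obtain
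\begin{equation}\label{eq:l76}
\sum_i\omega_i|d_iF|^{7/6}\le C\alpha^{1/6}\|F\|_{3/2}^{7/6}.
\end{equation}

\medskip\noindent\textbf{Step 2: Truncation.}
Let $\Zb=[Z]_N$, and define
\[
b=\Ep\Zb,\qquad b_i=\Ep^i\Zb,\qquad D=\Ep(\Zb L),\qquad D_i=\Ep^i\{\Zb(L-\alpha\zeta_ie_i)\}.
\]
Neither $b_i$ nor $D_i$ depends on $y_i$. By \eqref{eq:dual}, and since $\zeta_i=-1$ when $\one_i=0$,
\begin{equation}\label{eq:D}
D=\sum_i\omega_ie_i(b-b_i),\qquad D-D_i=d_i(\Zb L)-\alpha e_ib_i .
\end{equation}
On $A$ we have $\|Z-\Zb\|_1\le\Lambda^2/N\le\Lambda^2\alpha$ and $\|Z-\Zb\|_{3/2}^{3/2}\le\Lambda^2/\sqrt N$. As $\|L\|_3\le C$ and $N$ is large, it follows that
\begin{equation}\label{eq:onA}
|b|\le\eta\sqrt f+\Lambda^2\alpha\quad\text{and}\quad D\ge\kappa/2\qquad\text{on }A .
\end{equation}

\medskip\noindent\textbf{Step 3: A slowly varying cutoff.}
Outside $A$ the moments of $\Zb$ may be large. We remove such populations with a cutoff that is averaged over the order of the moment. Let $W=1+|\Zb|$ and $k=2\log(1+\Lambda)$. Let $\chi$ equal $1$ on $(-\infty,k]$ and $0$ on $[k+1,\infty)$, and be linear in between. Put
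\[
u(q)=\log\Ep W^q,\qquad\psi=2\int_{3/2}^2\chi\{u(q)\}\,dq .
\]
Define $u_i$ and $\psi_i$ in the same way with $\Ep^i$ in place of $\Ep$, so that $\psi_i$ does not depend on $y_i$. The function $u$ is nonnegative and nondecreasing. Hence $\psi=1$ on $A$, and $\psi>0$ implies $\|\Zb\|_{3/2}\le C$. We claim that, for every population,
\begin{equation}\label{eq:psi}
\sum_i\omega_i|\psi-\psi_i|\le C/\sqrt f .
\end{equation}

Fix $q\in[3/2,2]$ and put $\tau_i=d_i(W^q)/\Ep W^q$, so that $u_i=u+\log(1-\tau_i)$. Consider the law on samples with density $W^q/\Ep W^q$ relative to $p$. Its relative entropy is $qu'-u\le2u'$, and $u'\le\log(N+1)$. By \eqref{eq:dual}, the mean of $L_t$ under this law is $\sum_i\omega_it_i\tau_i$. By Jensen's inequality, $\theta$ times that mean is at most the relative entropy plus $\log\Ep e^{\theta L_t}$. So \eqref{eq:mgf} gives
\begin{equation}\label{eq:entropy}
\sum_i\omega_it_i\tau_i\le\frac{2u'}\theta+\frac{\theta|t|^2}{c^2},\qquad0<\theta\le c\sqrt n .
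\end{equation}
With $\theta=c$ and $t_i=\operatorname{sign}\tau_i$, we get $\sum_i\omega_i|\tau_i|\le C(1+u')$.

Now let $\Omega$ be the sum of the $\omega_i$ over the units with $|\tau_i|>1/2$. Take $t_i=\operatorname{sign}\tau_i$ on these units and $t_i=0$ elsewhere, so that $|t|^2\le\alpha\Omega/c^2$. With $\theta=c^4\sqrt n/4$, and since $\alpha\sqrt n=f\le1$, inequality \eqref{eq:entropy} gives $\Omega/2\le2u'/\theta+\Omega/4$. Therefore
\[
\Omega\le C\log(N+1)/\sqrt n\le C/\sqrt f .
\]
For the other units, $|u_i-u|\le2|\tau_i|\le1$, and so $\chi(u_i)=\chi(u)$ unless $k-1\le u\le k+2$. Combining the two groups,
\[
\sum_i\omega_i|\chi(u)-\chi(u_i)|\le C/\sqrt f+C(1+u')\,\one\{k-1\le u\le k+2\}.
\]
Since $u$ is nondecreasing, $\int u'\,\one\{k-1\le u\le k+2\}\,dq\le3$. This proves \eqref{eq:psi}.

\medskip\noindent\textbf{Step 4: A test function for the bias.}
Let $w=C_0\sqrt f\,(\eta+N^{-1/2})$, where $C_0\ge\Lambda^2$ is chosen below. Then $w\ge C_0\alpha$, and $|b|\le w$ on $A$ by \eqref{eq:onA}. Put
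\begin{equation}\label{eq:phi}
\varphi(x)=\int_0^x(1+|z|/w)^{-7/6}\,dz,\qquad\text{so that }|\varphi|\le6w .
\end{equation}
For all real $x$ and $d$,
\begin{equation}\label{eq:taylor}
|\varphi(x)-\varphi(x-d)-\varphi'(x)d|\le C\varphi'(x)\,w^{-1/6}|d|^{7/6}.
\end{equation}
By scaling, it is enough to check this for $w=1$. If $|d|\le(1+|x|)/2$, Taylor's formula bounds the left side by $C\varphi'(x)d^2/(1+|x|)$, which suffices. Otherwise $|d|>1/2$ and $\varphi'(x)|d|^{7/6}\ge2^{-7/6}$, while the left side is at most $12+\varphi'(x)|d|$.

Let $\gamma$ equal $0$ on $(-\infty,\kappa/4]$ and $1$ on $[\kappa/2,\infty)$, and be linear in between. Where $\psi\gamma(D)>0$, relations \eqref{eq:l76}, \eqref{eq:D} and \eqref{eq:taylor} give
\begin{equation}\label{eq:mainterm}
\sum_i\omega_ie_i\{\varphi(b)-\varphi(b_i)\}\ge\varphi'(b)\{D-C(\alpha/w)^{1/6}\}\ge\frac\kappa8\,\varphi'(b),
\end{equation}
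once $C_0$ is a large enough constant.

\medskip\noindent\textbf{Step 5: Summation by parts.}
Put $\Phi=\psi\gamma(D)\varphi(b)$ and $\Phi_i=\psi_i\gamma(D_i)\varphi(b_i)$. The variable $\Phi_i$ is bounded and does not depend on $y_i$. By independence, $\Ex(e_i\Phi_i)=0$. Since $S=\sum_i\omega_ie_i$,
\begin{equation}\label{eq:parts}
\Ex(S\Phi)=\Ex\sum_i\omega_ie_i(\Phi-\Phi_i).
\end{equation}
We have $\Ex S^2\le\sum_i\omega_i^2\le1/(c^2f)$, so the left side is at most $Cw/\sqrt f$. On the right, write
\[
\Phi-\Phi_i=\psi\gamma(D)\{\varphi(b)-\varphi(b_i)\}
+\psi\{\gamma(D)-\gamma(D_i)\}\varphi(b_i)
+(\psi-\psi_i)\gamma(D_i)\varphi(b_i).
\]
By \eqref{eq:psi}, the third term contributes at most $Cw/\sqrt f$ in absolute value. Where $\psi>0$, we have $\|\Zb L\|_{5/4}\le\|\Zb\|_{3/2}\|L\|_{15/2}\le C$ and $|b_i|\le\|\Zb\|_1/c\le C$. Also $\alpha\sum_i\omega_i\le1/c$. So \eqref{eq:l1} and \eqref{eq:D} give $\sum_i\omega_i|D-D_i|\le C$ there, and the second term contributes at most $Cw$ in absolute value. Using \eqref{eq:mainterm} for the first term, we obtain from \eqref{eq:parts}
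\[
\frac\kappa8\,\Ex\{\psi\gamma(D)\varphi'(b)\}\le\frac{Cw}{\sqrt f}=CC_0\Big(\eta+\frac1{\sqrt N}\Big).
\]
The integrand is nonnegative. On $A$ it is at least $2^{-7/6}$, since there $\psi=\gamma(D)=1$ and $|b|\le w$. This completes the proof.
\end{proof}

\begin{lemma}\label{lem:quad}
Assume \textnormal{(A1)}, and put $\Delta_N=\alpha^4\sum_{i,j}\Gamma_{ij}^2$. Constants in this lemma depend only on $c$.
\begin{itemize}
\item[\textnormal{(i)}] Let $z_i$ be centred functions of $y_i$ with $\Ex z_i^4\le k$. Then $\|\alpha\sum_i\zeta_iz_i\|_2^2$ has mean $\alpha^2\sum_iv_i\Ex z_i^2$ and variance at most $2k\Delta_N$.
\item[\textnormal{(ii)}] Under \textnormal{(A2)--(A3)}, $\|\alpha\sum_it_i\zeta_i\|_2^2\le CN^{-1}\sum_it_i^2$ for all $t\in\mathbb R^N$, and $\Delta_N\le C/N$.
\item[\textnormal{(iii)}] Under \textnormal{(B1)}, $c^2\rho_N\le\Delta_N\le c^{-4}\rho_N$.
\item[\textnormal{(iv)}] Under either \textnormal{(A2)} or \textnormal{(B1)}, $c^3\le g\le c^{-3/2}$.
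\end{itemize}
\end{lemma}

\begin{proof}
The variable in (i) is $\alpha^2\sum_{i,j}\Gamma_{ij}z_iz_j$, and $\Gamma_{ii}=v_i$. Its variance is
\[
\alpha^4\sum_i\Gamma_{ii}^2\Var_\xi(z_i^2)+2\alpha^4\sum_{i\ne j}\Gamma_{ij}^2\,\Ex z_i^2\,\Ex z_j^2 .
\]
For (ii), expanding (A3) at $u=0$ gives $t^\top\Gamma t\le(2/c)\sum_it_i^2/\pi_i$. So the $N$ eigenvalues of $\alpha^2\Gamma$ lie in $[0,2/(c^2N)]$. Part (iii) follows from $\Gamma_{ij}=(\pi_{ij}-\pi_i\pi_j)/(\pi_i\pi_j)$ and $c\le f\le1$. For (iv), note that $c\le\sigma_i^2\le c^{-1/2}$, and that $c^2\le\alpha^2\sum_iv_i\le1/c$ in both cases.
\end{proof}

\begin{lemma}\label{lem:reduce}
Assume \textnormal{(A1)} and either \textnormal{(A2)} or \textnormal{(B1)}. There are $B$, $\Lambda$, $\kappa>0$ and $C$, depending only on $c$ and $\delta$, with the following property. Let $T$ be an estimator, $Z=\sqrt n\,(T^\circ-T)$ and $\eta\le1$. Outside an event of probability at most $C\Delta_N$, every population in $\mathcal S(T;\delta,\eta)$ satisfies
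\[
\|Z\|_2\le\Lambda,\qquad|\Ep Z|\le\eta\sqrt f,\qquad\Ep(ZL)\ge\kappa .
\]
\end{lemma}

\begin{proof}
The middle inequality is the bias condition. By Lemma~\ref{lem:quad}, we may assume that $V=\|L^\circ\|_2^2$ satisfies $|V-g|\le\delta g/2$. Put $z^2=\Var_p(Z)$. Since $\sqrt n\,(T-\yb)=L^\circ-Z$, the variance condition reads $V-2\Ep(ZL^\circ)+z^2\le(1-\delta)(g+z^2)$. Hence
\[
\delta g/2+\delta z^2\le2\Ep(ZL^\circ)\le2z\sqrt{2g}.
\]
It follows that $\Ep(ZL^\circ)\ge\delta c^3/4$, and that $\|Z\|_2^2\le8c^{-3/2}\delta^{-2}+1=:\Lambda^2$. By \eqref{eq:trunc} and Lemma~\ref{lem:quad}(i), we can fix $B$ so that $\|L^\circ-2BL\|_2\le\delta c^3/(8\Lambda)$ outside an event of probability $C\Delta_N$. Then $\Ep(ZL)\ge\delta c^3/(16B)=:\kappa$.
\end{proof}

\begin{lemma}\label{lem:stein}
Assume \textnormal{(A1)}, \textnormal{(B1)} and \textnormal{(B2)}, and fix $B$. Let $F=F_N$ be vectors of $d$ statistics with values in a fixed bounded cube, and let $G\in C^1(\mathbb R^d)$. Then
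\[
\Ex\{\nabla G(\Ep F)\cdot\Ep(FL)\}-\Ex\{S\,G(\Ep F)\}\to0 .
\]
\end{lemma}

\begin{proof}
Polynomials are dense in $C^1$ of the cube, and $\E|L|$ and $\Ex|S|$ are bounded. So it suffices to treat monomials. For constants the claim is $\Ex S=0$. After repeating and relabelling components, we may therefore assume that $G(z)=z_1\cdots z_k$.

Draw independent samples $s_1,\dots,s_k$, with corresponding variables $\zeta_i^1,\dots,\zeta_i^k$. Let $\Pi$ be the product over $r$ of the $r$th component of $F$ evaluated on $s_r$. The difference in the lemma equals
\[
\alpha\sum_i\E\Big\{\Pi\,e_i\Big(\sum_r\zeta_i^r-v_i\Big)\Big\}.
\]
Only units with $\pi_i\le1-1/B$ contribute, and these have $v_i\ge1/B$. By \eqref{eq:exclude}, the product $\prod_r(1-\zeta_i^r/v_i)$ vanishes unless unit $i$ is in none of the samples. In that case $\Pi$ does not depend on $y_i$. Hence $\E\{\Pi\,e_i\prod_r(1-\zeta_i^r/v_i)\}=0$. Expanding this product shows that the difference equals
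\[
\sum_{J\subset\{1,\dots,k\},\ |J|\ge2}(-1)^{|J|}\,
\E\Big\{\Pi\,\alpha\sum_ie_iv_i^{1-|J|}\prod_{r\in J}\zeta_i^r\Big\}.
\]

Fix $J$, say with $1,2\in J$, and condition on $s_3,\dots,s_k$. The factor multiplying $\Pi$ is
\[
X(s_1,s_2)=\alpha\sum_ia_i\zeta_i^1\zeta_i^2,
\]
where the $a_i$ are bounded constant multiples of the $e_i$. For fixed $y$, regard $X$ as the kernel of a symmetric operator on $L^2(p)$. Since $\Pi$ is a bounded function of $s_1$ times a bounded function of $s_2$, the mean of $\Pi X$ over $s_1,s_2$ is bounded by a constant times the operator norm. That norm is at most $(\operatorname{tr}X^4)^{1/4}$, where
\[
\operatorname{tr}X^4=\alpha^4\sum_{i_1,\dots,i_4}a_{i_1}a_{i_2}a_{i_3}a_{i_4}
\Gamma_{i_1i_2}\Gamma_{i_2i_3}\Gamma_{i_3i_4}\Gamma_{i_4i_1}.
\]
A term has zero $\xi$-expectation unless its indices form two pairs, with values $i$ and $j$ that may coincide. Such a term is at most $C\Gamma_{ij}^2$ in absolute value, because the entries of $\Gamma$ are bounded. Thus $\Ex\operatorname{tr}X^4\le C\Delta_N$, and the difference is $O(\rho_N^{1/4})$.
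\end{proof}

\begin{lemma}\label{lem:local}
Assume \textnormal{(A1)}, \textnormal{(B1)} and \textnormal{(B2)}, and fix $B$ and $q\in(1,2]$. Let $Z=Z_N$ be statistics and $A_N$ measurable sets of populations. Suppose that, in $\xi$-probability, $\one_{A_N}\|Z\|_q$ is bounded and $\one_{A_N}\Ep Z\to0$. Then $\one_{A_N}\Ep(ZL)\to0$ in $\xi$-probability.
\end{lemma}

\begin{proof}
Since $Z$ may be replaced by $-Z$, it suffices to show that
\[
A=\{\Ep|Z|^q\le\Lambda,\ \ |\Ep Z|\le\eta_N,\ \ \Ep(ZL)\ge\kappa\}
\]
has probability tending to zero, for fixed $\Lambda,\kappa>0$ and any $\eta_N\to0$. Fix $M\ge1$, and put $a=(q-1)/2$ and $r=q/a$. Constants below do not depend on $M$ or $N$. Let $\Zb=[Z]_M$, $\Hb=[H]_{M^2}$ and
\[
b=\Ep\Zb,\qquad u=\Ep|\Zb|^q,\qquad D=\Ep(\Zb L)=\Cov_p(\Zb,H),\qquad\Db=\Cov_p(\Zb,\Hb).
\]
By \eqref{eq:subg}, $\Ex|D-\Db|\le2M\,\E|H-\Hb|\le C/M$. On $A$, H\"older's inequality gives
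\[
|\Ep(ZL)-D|\le M^{-a}\,\Ep(|Z|^{1+a}|L|)\le CM^{-a}\|L\|_r .
\]
Also $|b|\le w:=2\Lambda M^{-2a}$ on $A$ for large $N$. By Markov's inequality, for large $N$,
\begin{equation}\label{eq:Aprime}
\Px(A)\le\Px(u\le\Lambda,\ \Db\ge\kappa/2,\ |b|\le w)+CM^{-a}.
\end{equation}

Choose $C^1$ functions $\chi$ and $\gamma$ with values in $[0,1]$. Let $\chi$ equal $1$ up to $\Lambda$ and $0$ from $\Lambda+1$ on. Let $\gamma$ equal $0$ up to $\kappa/4$ and $1$ from $\kappa/2$ on. Define $\varphi$ by \eqref{eq:phi} with the present $w$. Then $\Phi=\chi(u)\gamma(\Db)\varphi(b)$ is a fixed $C^1$ function of the design means of the bounded statistics $\Zb$, $|\Zb|^q$, $\Hb$ and $\Zb\,\Hb$. Omitting the arguments of $\chi,\gamma,\varphi$, and using $\Ep L=0$, Lemma~\ref{lem:stein} gives
\begin{align*}
\Ex(\chi\gamma\varphi'D)={}&\Ex(S\Phi)-\Ex\big[\chi'\gamma\varphi\,\Ep(|\Zb|^qL)\big]\\
&-\Ex\big[\chi\gamma'\varphi\,\Ep\{(\Zb-b)(\Hb-\Ep\Hb)L\}\big]+o(1).
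\end{align*}
The integrands vanish unless $u\le\Lambda+1$. In that case, by H\"older's inequality,
\begin{align*}
|\Ep(|\Zb|^qL)|&\le M^a\,\Ep(|\Zb|^{1+a}|L|)\le CM^a\|L\|_r,\\
|\Ep\{(\Zb-b)(\Hb-\Ep\Hb)L\}|&\le C\|H\|_r\|L\|_r .
\end{align*}
Since $|\varphi|\le12\Lambda M^{-2a}$, it follows from \eqref{eq:subg} that $\Ex(\chi\gamma\varphi'D)\le CM^{-a}+o(1)$. The same bound holds with $\Db$ in place of $D$, because $0\le\chi\gamma\varphi'\le1$ and $a\le1$.

The variable $\chi\gamma\varphi'\Db$ is nonnegative, and it is at least $2^{-7/6}\kappa/2$ on the event on the right of \eqref{eq:Aprime}. Therefore $\limsup_N\Px(A)\le CM^{-a}$. Let $M\to\infty$.
\end{proof}

\begin{lemma}\label{lem:kernel}
Under the assumptions of Theorem~\ref{thm:kernel}, $n\,\E(\yma-T^\circ)^2\to0$.
\end{lemma}

\begin{proof}
Since $\yma-T^\circ=-N^{-1}\sum_j\zeta_j\{\widehat m_j-m(x_j)\}$, we must show that this sum has second moment $o(N)$. The $\zeta_k$ are bounded by (B1). For a unit vector $t$, apply (A3) with $u_k=\pm ct_k/\pi_k$. By homogeneity this gives
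\begin{equation}\label{eq:khin}
\Big\|\sum_kt_k\zeta_k\Big\|_r\le C_r\Big(\sum_kt_k^2\Big)^{1/2},\qquad t\in\mathbb R^N,\ r<\infty .
\end{equation}
Put $h_j=h_{x_j}$, $\mathbf e=(1,0)^\top$, $R_j=\lambda N^{-3}\operatorname{diag}(1,h_j^{-2})$, and
\[
z_{jk}=\Big(1,\frac{x_k-x_j}{h_j}\Big)^\top,\qquad a_{jk}=\frac{K_{x_j,h}(x_k)}N\,z_{jk},
\]
\[
M_j=\sum_ka_{jk}z_{jk}^\top,\qquad\widehat M_j=\sum_k(1+\zeta_k)a_{jk}z_{jk}^\top+R_j .
\]
Then $\widehat m_j=\mathbf e^\top\widehat M_j^{-1}\sum_k(1+\zeta_k)a_{jk}y_k$.

Cut $[0,1]$ into intervals of length comparable to $h_j$. For large $N$, (C1) and (C2) give
\[
\sum_k|a_{jk}||z_{jk}|\le C,\qquad\sum_k|a_{jk}|^2|z_{jk}|^2\le\frac C{Nh_j}.
\]
The first and last thirds of $J_{x_j}$ each contain at least a constant times $Nh_j$ points. So $\det M_j$ is bounded below, by the Cauchy--Binet formula, and $M_j^{-1}$ is bounded.

By \eqref{eq:khin}, $\|\widehat M_j-M_j\|_r\le C_r(Nh_j)^{-1/2}$ for every $r$. As $Nh_j\ge\sqrt N$, the matrix $\widehat M_j^{-1}$ is bounded except with probability smaller than any power of $1/N$. Its norm never exceeds $N^3/\lambda$. Hence $\|\widehat M_j^{-1}\|_r\le C_r$, and
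\[
\|\widehat M_j^{-1}-M_j^{-1}\|_r\le C_r(Nh_j)^{-1/2}.
\]

Let $\mu_{jk}=m(x_k)-m(x_j)$, so that $|\mu_{jk}|\le Ch_j|z_{jk}|$, and let $\nu_{jk}=\mathbf e^\top M_j^{-1}a_{jk}$. Since $\sum_k(1+\zeta_k)a_{jk}=(\widehat M_j-R_j)\mathbf e$,
\[
\widehat m_j-m(x_j)=\sum_k\nu_{jk}\mu_{jk}+\sum_k\nu_{jk}(1+\zeta_k)\epsilon_k+\varrho_j,
\]
where
\begin{align*}
\varrho_j={}&\mathbf e^\top(\widehat M_j^{-1}-M_j^{-1})\sum_ka_{jk}\{\mu_{jk}+(1+\zeta_k)\epsilon_k\}\\
&+\mathbf e^\top\widehat M_j^{-1}\Big\{\sum_k\zeta_ka_{jk}\mu_{jk}-m(x_j)R_j\mathbf e\Big\}.
\end{align*}
We multiply each of the three terms by $\zeta_j$, sum over $j$, and bound the second moment.

The first term is nonrandom and $O(h_j)$. By \eqref{eq:khin} it contributes at most $C\sum_jh_j^2=o(N)$. By the independence of the errors and \eqref{eq:khin}, the second contributes at most
\[
C\sum_k\Ep\Big(\sum_j\zeta_j\nu_{jk}\Big)^2\le C\sum_{j,k}\nu_{jk}^2\le C/h=o(N).
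\]
Finally, the bounds above give $\E\varrho_j^2\le C\{h_j/N+(Nh_j)^{-2}\}$. This is $o(1/N)$ uniformly in $j$, by (C2). So the third term contributes at most $CN\sum_j\E\varrho_j^2=o(N)$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Basu, D. (1971). An essay on the logical foundations of survey sampling, part one. In \emph{Foundations of Statistical Inference}, 203--242. Holt, Rinehart and Winston.

Br\"and\'en, P. and Jonasson, J. (2012). Negative dependence in sampling. \emph{Scand. J. Statist.} 39, 830--838.

Breidt, F. J. and Opsomer, J. D. (2000). Local polynomial regression estimators in survey sampling. \emph{Ann. Statist.} 28, 1026--1053.

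Cassel, C. M., S\"arndal, C. E. and Wretman, J. H. (1976). Some results on generalized difference estimation and generalized regression estimation for finite populations. \emph{Biometrika} 63, 615--620.

Chen, S. X. (2002). Local linear smoothers using asymmetric kernels. \emph{Ann. Inst. Statist. Math.} 54, 312--323.

Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. \emph{Mem. Amer. Math. Soc.} 6.

Dey, A. and Chaudhuri, P. (2023). A comparison of estimators of mean and its functions in finite populations. arXiv:2305.15019.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.

Erd\H os, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.

Godambe, V. P. (1955). A unified theory of sampling from finite populations. \emph{J. Roy. Statist. Soc. B} 17, 269--278.

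Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.} 36, 1707--1722.

Goga, C. (2005). R\'eduction de la variance dans les sondages en pr\'esence d'information auxiliaire: une approche non param\'etrique par splines de r\'egression. \emph{Canad. J. Statist.} 33, 163--180.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 277--330.

Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer.

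Robinson, P. M. and S\"arndal, C. E. (1983). Asymptotic properties of the generalized regression estimator in probability sampling. \emph{Sankhy\=a B} 45, 240--248.

S\"arndal, C. E. (1976). On uniformly minimum variance estimation in finite populations. \emph{Ann. Statist.} 4, 993--997.

Som\'e, S. M. and Dimzour\'e, I. (2026). Model-assisted estimation of the finite population mean via local linear regression with associated kernels. arXiv:2610.40163.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.} 19, 1578--1582.

\endgroup

\end{document}
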